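# A Short Proof of Lossless Relaxation for Covariance Steering with Multiplicative Noise and a Terminal Covariance Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main result of Balci and Bakolas on covariance steering (CS) for discrete-time linear systems with multiplicative and additive noise. The result says that a semidefinite program (SDP) solves the CS problem without loss when the terminal covariance is bounded from above and the input weights are positive definite. If the state weights are also positive definite, all three relaxed constraints of the SDP are tight. The proof consists of one chain of matrix inequalities, carried forward in time. It needs no duality and no invertibility of the dynamics or the covariances, and it gives optimality among all causal inputs. We also reprove, by a single reflection, their tightness result for a prescribed terminal covariance. That result concerns fixed means, no control multiplicative noise, and invertible state matrices and state covariances.

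## I. Introduction

This paper concerns the task of driving the mean and covariance of a stochastic linear system to given targets at minimum quadratic cost. In the "exact" CS problem the terminal covariance must equal its target. In the "relaxed" CS problem the target is only an upper bound. For systems whose noise multiplies both the state and the input, Balci and Bakolas [1] obtained an SDP by weakening three nonconvex equalities to inequalities. Their main result [1, Proposition 1] is that, for the relaxed CS problem, the equalities hold at the optimum and the SDP solves the control problem. Our aim is a shorter and complete proof of this result.

*Literature Review:* The proof in [1] is by contradiction. It removes the slack at one stage and then repairs the later stages by means of an inequality between inverse covariances. As written, the repair can increase the later covariances (see Example 2). Moreover, the restriction to affine policies is adopted there from the additive noise literature. A second result [1, Proposition 2], on the exact CS problem, is reduced to a theorem of [2].

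For additive noise, tightness is proved in [3], [4] using Lagrange multipliers, strong duality and invertible dynamics. For jump systems with multiplicative noise, [5] gives a different SDP, whose feasible points are realized by randomized policies.

Apart from [1], the closest arguments to ours are those of Gattami [6] and of Kumagai and Oguri [7]. Gattami optimizes over joint state-input moments, realizes the solution by a randomized policy, and removes the randomization by superposition of uncorrelated processes. Kumagai and Oguri show, for additive noise, that optimal history-affine policies are Markovian. They use the same gain as we do, together with a backward induction over hybrid policies. The joint moment formulation, the gain, and the principle that discarding slack lowers covariances are therefore not new here.

*Main Contributions:* First, we prove [1, Proposition 1] by comparing the SDP solution directly with the closed loop that it defines. A single chain of inequalities supplies the induction step, the cost comparison and the tightness, for all stages at once. Second, we prove [1, Proposition 2] without the theorem of [2] and without duality. Third, we show by examples that two hypotheses which [1] uses without listing them in the propositions cannot be dropped. These are positive definite state weights for one equality of the first result, and invertible state covariances for the second.

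*Organization of the Paper:* Section II states the problems. Section III contains the proofs, with the relaxed problem in Subsection III-A and the exact problem in Subsection III-B. Section IV gives the examples and Section V concludes.

## II. Problem Formulation

### A. Notation

For symmetric matrices, $C\preceq D$ means that $D-C$ is positive semidefinite, and $C\succ0$ means that $C$ is positive definite. We write $C^\dagger$ for the Moore–Penrose pseudoinverse and $\mathrm{bdiag}$ for a block diagonal matrix. If $C,D\succeq0$, then $\mathrm{tr}(CD)=\|C^{1/2}D^{1/2}\|_F^2$. This trace is therefore nonnegative, and it vanishes only if $CD=0$. The index $k$ ranges over $0,\dots,N-1$ unless stated otherwise.

### B. Problem Setup and Formulation

The system is

$$
x_{k+1}=A_kx_k+B_ku_k+d_k+w_k+\sum_{\ell=1}^{r}\big(\delta_{k,\ell}\bar A_{k,\ell}x_k+\gamma_{k,\ell}\bar B_{k,\ell}u_k\big), \tag{1}
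$$

with $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$ and deterministic $d_k$. The initial state has mean $\mu_0$ and covariance $\Sigma_0$. The scalars $\delta_{k,\ell},\gamma_{k,\ell}$ have mean zero and variance one, and $w_k$ has mean zero and covariance $W_k$. The initial state and the noise variables are mutually independent. Their distributions are otherwise arbitrary. The cost is

$$
J=\mathbb E\sum_{k=0}^{N-1}\big(u_k^{\mathrm T}R_ku_k+x_k^{\mathrm T}Q_kx_k\big),\qquad R_k\succ0,\quad Q_k\succeq0 .
$$

An input is *causal* if each $u_k$ is a square-integrable function of $x_0,\dots,x_k$ and, possibly, of a random seed independent of $x_0$ and the noise. Square integrability excludes only inputs of infinite cost. A *state feedback policy* is a causal input of the form $u_k=\pi_k(x_k)$. Let the targets $\mu_{\mathrm d}$ and $\Sigma_{\mathrm d}$ be given.

**Problem 1 (Exact CS).** Minimize $J$ over state feedback policies subject to (1), $\mathbb E[x_N]=\mu_{\mathrm d}$ and $\mathrm{Cov}(x_N)=\Sigma_{\mathrm d}$.

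**Problem 2 (Relaxed CS).** Minimize $J$ over state feedback policies subject to (1), $\mathbb E[x_N]=\mu_{\mathrm d}$ and $\mathrm{Cov}(x_N)\preceq\Sigma_{\mathrm d}$.

## III. Main Results

The *moments* of a causal input are $\mu_k=\mathbb E[x_k]$, $\bar u_k=\mathbb E[u_k]$, $\Sigma_k=\mathrm{Cov}(x_k)$ and

$$
Z_k=\begin{bmatrix}\Sigma_k&L_k^{\mathrm T}\\ L_k&\mathbf M_k\end{bmatrix}=\mathrm{Cov}\begin{bmatrix}x_k\\u_k\end{bmatrix},\qquad \mathbf X_k=\mu_k\mu_k^{\mathrm T},\qquad \mathbf U_k=\bar u_k\bar u_k^{\mathrm T}.
$$

The noise at stage $k$ is independent of $(x_k,u_k)$. Hence the noise terms in (1) have mean zero and are uncorrelated with each other and with $A_kx_k+B_ku_k$. Taking means and covariances gives

$$
\mu_{k+1}=A_k\mu_k+B_k\bar u_k+d_k, \tag{2}
$$

$$
\begin{aligned}
\Sigma_{k+1}={}&[A_k\ \ B_k]\,Z_k\,[A_k\ \ B_k]^{\mathrm T}+W_k\\
&+\sum_{\ell=1}^r\Big(\bar A_{k,\ell}(\Sigma_k+\mathbf X_k)\bar A_{k,\ell}^{\mathrm T}+\bar B_{k,\ell}(\mathbf M_k+\mathbf U_k)\bar B_{k,\ell}^{\mathrm T}\Big).
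\end{aligned} \tag{3}
$$

The cost $J$ equals

$$
\hat J=\sum_{k=0}^{N-1}\Big(\mathrm{tr}\,R_k(\mathbf M_k+\mathbf U_k)+\mathrm{tr}\,Q_k(\Sigma_k+\mathbf X_k)\Big). \tag{4}
$$

Since $\Sigma_k$ and $\mathbf M_k$ are diagonal blocks of $Z_k$, the right side of (3) is nondecreasing in $(Z_k,\mathbf X_k,\mathbf U_k)$ for the order $\preceq$.

### A. Relaxed Covariance Steering

Now treat the moments as decision variables, with $\mu_0$ and $\Sigma_0$ fixed. The SDP [1, (15)] is

$$
\begin{aligned}
\min\ \ &\hat J\\
\text{s.t.}\ \ &(2),\ (3),\quad \mu_N=\mu_{\mathrm d},\quad \Sigma_N\preceq\Sigma_{\mathrm d},\\
&Z_k\succeq0,\quad \mathbf X_k\succeq\mu_k\mu_k^{\mathrm T},\quad \mathbf U_k\succeq\bar u_k\bar u_k^{\mathrm T}.
\end{aligned} \tag{5}
$$

In [1] the last two constraints appear as the equivalent linear matrix inequalities (LMIs). If a causal input meets the terminal constraints of Problem 2, its moments are feasible for (5). *The value of (5) is thus a lower bound on the cost of every such input.*

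For a feasible point of (5), put

$$
K_k=L_k\Sigma_k^\dagger,\qquad G_k=\begin{bmatrix}I\\K_k\end{bmatrix}.
$$

We use the Schur complement inequality in the form

$$
G_k\Sigma_kG_k^{\mathrm T}=\begin{bmatrix}\Sigma_k&L_k^{\mathrm T}\\L_k&L_k\Sigma_k^\dagger L_k^{\mathrm T}\end{bmatrix}\preceq Z_k. \tag{6}
$$

This standard fact also holds for singular $\Sigma_k$. Indeed, $Z_k\succeq0$ forces $\ker\Sigma_k\subseteq\ker L_k$. So $K_k\Sigma_k=L_k$, and $\mathbf M_k-L_k\Sigma_k^\dagger L_k^{\mathrm T}=[-K_k\ \ I]\,Z_k\,[-K_k\ \ I]^{\mathrm T}\succeq0$.

**Proposition 1.** *Let $R_k\succ0$ and $Q_k\succeq0$. Every optimal solution of (5) satisfies*

$$
\mathbf M_k=L_k\Sigma_k^\dagger L_k^{\mathrm T},\qquad \mathbf U_k=\bar u_k\bar u_k^{\mathrm T},\qquad Q_k(\mathbf X_k-\mu_k\mu_k^{\mathrm T})=0 . \tag{7}
$$

*In particular, $\mathbf X_k=\mu_k\mu_k^{\mathrm T}$ when $Q_k\succ0$. The policy $u_k=\bar u_k+K_k(x_k-\mu_k)$ attains the value of (5). It solves Problem 2 and is optimal even among all causal inputs that meet the terminal constraints.*

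*Proof.* Apply this policy to (1) and mark its moments with primes. We claim that $\mu_k'=\mu_k$ and $\Sigma_k'\preceq\Sigma_k$ for $k=0,\dots,N$. This is true for $k=0$. If it is true for some $k<N$, then $\bar u_k'=\bar u_k$, so $\mathbf X_k'=\mu_k\mu_k^{\mathrm T}\preceq\mathbf X_k$ and $\mathbf U_k'=\bar u_k\bar u_k^{\mathrm T}\preceq\mathbf U_k$. Also, by (6),

$$
Z_k'=G_k\Sigma_k'G_k^{\mathrm T}\ \preceq\ G_k\Sigma_kG_k^{\mathrm T}\ \preceq\ Z_k. \tag{8}
$$

The claim for $k+1$ now follows from (2) and the monotonicity of (3).

By the case $k=N$, the policy meets the terminal constraints, so its cost $\hat J'$ is at least the lower bound $\hat J$. Thus

$$
\begin{aligned}
0\ge\hat J-\hat J'=\sum_k\Big(&\mathrm{tr}\,R_k(\mathbf M_k-\mathbf M_k')+\mathrm{tr}\,R_k(\mathbf U_k-\mathbf U_k')\\
&+\mathrm{tr}\,Q_k(\Sigma_k-\Sigma_k')+\mathrm{tr}\,Q_k(\mathbf X_k-\mathbf X_k')\Big).
\end{aligned}
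$$

Every matrix difference here is positive semidefinite, so every trace is zero. Hence the policy attains the lower bound, and $\mathbf M_k=\mathbf M_k'$, $\mathbf U_k=\mathbf U_k'$, $Q_k(\mathbf X_k-\mathbf X_k')=0$. Finally, the lower right blocks of (8) read $\mathbf M_k'\preceq L_k\Sigma_k^\dagger L_k^{\mathrm T}\preceq\mathbf M_k$, and the two ends are equal. This proves (7). ∎

**Remark 1.** The statement of [1, Proposition 1] contains $\Sigma_k^{-1}$, and its proof assumes $Q_k\succ0$. In that setting (7) consists of exactly the three equalities asserted there. The formulation of Problem 2 in [1] also allows singular $Q_k$. The equality for $\mathbf X_k$ can then fail (Example 1), but Proposition 1 shows that the other two equalities and the optimality of the policy still hold.

**Remark 2.** The comparison point is the moment sequence of an actual closed loop, so it satisfies the dynamics and the LMIs automatically. This removes the repair step of [1] and its matrix inverses. The SDP solution is never realized as a random process. This removes the residual processes and orthogonality calculations of [6], [7], and the slack in $\mathbf X_k$ and $\mathbf U_k$ needs no separate treatment. Unlike in [3], [4], there are no multipliers whose existence must be justified.

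**Remark 3.** The induction uses only feasibility. Every feasible point of (5) therefore yields a feasible policy of no greater cost. Consequently (5) is feasible if and only if Problem 2 is, and the two have the same infimum.

### B. Exact Covariance Steering

For Problem 1, the procedure of [1] first fixes $\mu_k$, $\bar u_k$, $\mathbf X_k=\mu_k\mu_k^{\mathrm T}$ and $\mathbf U_k=\bar u_k\bar u_k^{\mathrm T}$. It then solves the SDP [1, (16)]:

$$
\min_{\{Z_k\}}\ \sum_{k=0}^{N-1}\big(\mathrm{tr}\,R_k\mathbf M_k+\mathrm{tr}\,Q_k\Sigma_k\big)\quad\text{s.t.}\quad(3),\ \ Z_k\succeq0,\ \ \Sigma_N=\Sigma_{\mathrm d}. \tag{9}
$$

Lowering the covariances may now violate the terminal constraint. We keep them all fixed and reflect a square root instead. The orthogonal freedom in square roots is a classical tool of covariance assignment [8]. Here one Householder reflection suffices.

**Proposition 2.** *Let $\{Z_k\}$ be optimal for (9), with $R_k\succ0$. Let $k$ be a stage at which $\bar B_{k,\ell}=0$ for all $\ell$ and*

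$$
\mathrm{range}\,B_k\subseteq\mathrm{range}(A_k\Sigma_k). \tag{10}
$$

*Then $\mathbf M_k=L_k\Sigma_k^\dagger L_k^{\mathrm T}$.*

Condition (10) holds when $A_k$ and $\Sigma_k$ are invertible. This is the setting of [1, Proposition 2], which assumes that $A_k^{-1}$ exists and whose conclusion contains $\Sigma_k^{-1}$.

*Proof.* Drop the index $k$ and factor

$$
Z=\begin{bmatrix}F\\H\end{bmatrix}\begin{bmatrix}F\\H\end{bmatrix}^{\mathrm T},\qquad\text{so that}\quad \Sigma=FF^{\mathrm T},\quad L=HF^{\mathrm T},\quad \mathbf M=HH^{\mathrm T}.
$$

It suffices to show that $\ker F\subseteq\ker H$. For then $H=KF$ for some $K$, which gives $L=K\Sigma$ and $\mathbf M=K\Sigma K^{\mathrm T}=L\Sigma^\dagger L^{\mathrm T}$.

Suppose that $Fp=0$ but $c:=Hp\ne0$. By (10) there is a vector $q$ with $AFq=Bc$. Replacing $q$ by $q-tp$ preserves this equation and lowers $c^{\mathrm T}R(Hq+c)$ by $t\,c^{\mathrm T}Rc$. Taking $t$ large, we may assume that $c^{\mathrm T}R(Hq+c)<0$. In particular $q\neq0$. Put

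$$
s=\frac{2}{q^{\mathrm T}q},\qquad \tilde F=F(I-s\,qq^{\mathrm T}),\qquad \tilde H=H+s\,cq^{\mathrm T}.
$$

Since $I-s\,qq^{\mathrm T}$ is orthogonal and $AFq=Bc$,

$$
\tilde F\tilde F^{\mathrm T}=\Sigma,\qquad A\tilde F+B\tilde H=AF+BH.
$$

Replacing $(F,H)$ by $(\tilde F,\tilde H)$ therefore changes neither $\Sigma$ nor $[A\ \ B]\,Z\,[A\ \ B]^{\mathrm T}$, and it keeps $Z\succeq0$. Because all $\bar B_\ell$ vanish, the new point is feasible for (9) with the other stages left as they are. The cost changes by

$$
\mathrm{tr}\,R(\tilde H\tilde H^{\mathrm T}-HH^{\mathrm T})=2s\,c^{\mathrm T}R(Hq+c)<0,
$$

which contradicts optimality. ∎

## IV. Examples

The proofs above do not depend on this section. In each example, all means and all $d_k$ are zero, as is every noise matrix that is not specified.

**Example 1 (singular state weight).** Take $N=n=m=1$, $A_0=B_0=R_0=\Sigma_0=\Sigma_{\mathrm d}=1$ and $Q_0=0$. The point $L_0=\mathbf M_0=\mathbf U_0=0$, $\mathbf X_0=1$ is feasible for (5) and has zero cost. It is optimal, although $\mathbf X_0\ne\mu_0^2$. So the factor $Q_k$ in (7) cannot be removed.

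**Example 2 (the repair step in [1]).** After $\Sigma_t$ has been lowered to $\Sigma_t'$, the calculation in [1] keeps $\mathbf M_t$ and uses $L_t'=L_t\Sigma_t^{-1}\Sigma_t'$. Take a scalar stage with $A_t=B_t=W_t=1$, so that $\Sigma_{t+1}=\Sigma_t+2L_t+\mathbf M_t+1$. The triple $(\Sigma_t,L_t,\mathbf M_t)=(2,-2,2)$ gives $\Sigma_{t+1}=1$. For $\Sigma_t'=1$, the repaired triple $(1,-1,2)$ gives the larger value $\Sigma_{t+1}'=2$. The closed loop in (8) has the triple $(1,-1,1)$, which gives $\Sigma_{t+1}'=1$.

**Example 3 (singular state covariance in the exact problem).** Take $N=n=m=2$, $r=1$ and $A_k=R_k=Q_k=\Sigma_0=\Sigma_{\mathrm d}=I$. With $e_1,e_2$ the standard basis vectors, let

$$
B_0=I,\qquad B_1=e_1e_1^{\mathrm T},\qquad \bar A_{1,1}=e_2e_1^{\mathrm T},\qquad W_1=e_2e_2^{\mathrm T}.
$$

The point $L_0=-I$, $\mathbf M_0=I$, $\Sigma_1=L_1=0$, $\mathbf M_1=e_1e_1^{\mathrm T}$ is feasible for (9). At any feasible point, the $(2,2)$ entry of $\Sigma_2=I$ reads $\mathrm{tr}\,\Sigma_1+1=1$. This forces $\Sigma_1=0$ and hence $L_1=0$. The $(1,1)$ entry then gives $(\mathbf M_1)_{11}=1$, so no feasible point is tight. Thus (10) cannot be replaced by invertibility of $A_k$ alone.

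## V. Conclusion

With positive definite input weights, the SDP of [1] solves the relaxed CS problem because each feasible point dominates the moments of its own affine policy, as expressed by (8). For the exact problem with fixed means, one reflection proves tightness at every stage that has no control multiplicative noise and satisfies (10). We have not addressed whether fixing the means first is globally optimal for Problem 1, a question raised in [1].
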